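# Covariance Estimation for the Particle Filter: Asymptotic Normality and Single-Run Confidence Regions of Arbitrary Order at a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract—** The limiting covariance matrix of the Monte Carlo error of a particle filter can be estimated consistently from the genealogy of one run. We sharpen this result for multinomial resampling with $m$ particles and a fixed time horizon. Under a fourth moment condition, the covariance estimator is itself asymptotically normal, with an explicit limit that can be estimated from the same run. If all moments are finite and the last step of the filter is locally smooth and nondegenerate, a computable scalar multiple of the estimator gives confidence ellipsoids whose coverage error is smaller than every power of $1/m$. Without this factor the error can be of exact order $1/m$. Under the same conditions we construct single-run pivots that are standard normal in total variation to any prescribed order.

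**Index Terms—** particle filter, covariance estimation, coverage error, studentization, branching process

## I. Introduction

Liu and Spall [1], extending a scalar theorem of Chan and Lai [2], showed that one run of the particle filter (PF) gives a consistent estimate of the covariance matrix in its central limit theorem. This paper determines the error of that estimate, and removes its effect on confidence regions to all orders.

Consider a hidden Markov process with states $x_k\in\mathbb R^n$ and observations $z_k$. Fix a terminal time $T$ and put $\mu=E[x_T|z_{1:T}]$. The error of the PF estimate $\hat x_T$ splits as

$$\hat x_T-x_T=(\hat x_T-\mu)+(\mu-x_T).$$

Only the first term depends on the simulation. With $m$ particles, $\sqrt m(\hat x_T-\mu)$ is asymptotically $N(0,\Sigma)$, and [1], [2] provide an estimator $\hat\Sigma\to\Sigma$ in probability. Confidence regions for $\mu$ based on $\hat\Sigma$ therefore have coverage error $o(1)$.

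Lee and Whiteley [3] constructed related unbiased estimators and bounded their mean squared errors by $O(1/m)$. Cérou, Héas and Rousset [4] recently extended those results to general second-order Feynman–Kac averages. Other work treats adaptive algorithms [5] and stability over long horizons [6]–[8]. For the filter without an estimated variance, there are Berry–Esseen bounds [9] and expansions of moments in powers of $1/m$ [10]. To our knowledge, this literature contains neither a limit distribution for $\hat\Sigma$ nor a single-run confidence region of higher-order accuracy.

We obtain both, for fixed $T$ and $n$. Theorem 1 is a joint central limit theorem for $(\hat x_T,\hat\Sigma)$ under fourth moments. Theorem 2, the main result, assumes all moments and a local smoothness condition. It gives a covariance estimator whose ellipsoids have coverage error $O(m^{-r})$ for every $r$ simultaneously. The correction needs no further simulation and no further evaluation of the model.

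The proof rests on an exact formula that writes the law of the genealogy as an integral over forests of independent trees. It follows from this formula that every term in the distribution of the studentized error depends on the model only through the moments of one tree. The $m$ ancestral families of the run estimate these moments.

Several ingredients are borrowed. Viewing multinomial reproduction as conditioned branching goes back to Karlin and McGregor [11], and filters with Poisson offspring appear in [12]. Fourier inversion for conditioned sums is classical; see Holst [13]. For independent samples, expansions for smooth functions of means are due to Bhattacharya and Ghosh [14], and their iterated empirical inversion to Hall [15] and Withers [16]. The combination of splitting and integration by parts follows Bally and Caramellino [17].

Section II gives the setting. Section III states the theorems and derives them from two lemmas and a proposition, which are proved in the appendix.

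## II. Problem Statement

### A. Particle Filter

The horizon $T\ge2$ and the observations are fixed, and all probabilities refer to the simulation. Let $q_k(x_k|x_{1:k-1})$ be proposal densities dominating the transition densities, and let $E_q$ denote expectation along a path drawn from them. The weights are

$$\alpha_k(x_{1:k})=\frac{p_k(x_k|x_{k-1})\,p_k(z_k|x_k)}{q_k(x_k|x_{1:k-1})}.$$

Define $c_k$ by $c_1\cdots c_k=E_q[\alpha_1\cdots\alpha_k]$, and assume that all $c_k$ are positive.

The filter starts with $m$ independent draws from $q_1$. At time $k<T$, the path $\tilde x^j_{1:k}$ receives a normalized weight $w_k^j$ proportional to $\alpha_k(\tilde x_{1:k}^j)$. Each of $m$ new particles then independently selects a parent with probabilities $w_k^j$ and extends its path using $q_{k+1}$. The estimate is $\hat x_T=\sum_jw_T^j\tilde x_T^j$. Statistics may be defined arbitrarily when all weights at some time vanish or a matrix to be inverted is singular.

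We use the following conditions.

**(M$_p$)** $E_q\big[(1+|x_T|)^p\prod_{k=1}^T(1+\alpha_k)^p\big]<\infty$. We write (M$_\infty$) if this holds for all $p$.

**(S)** The density $q_T$ is a Lebesgue density. There are an open ball $O\subset\mathbb R^n$ with centre $x_0$, and a set of paths $x'=x_{1:T-1}$ of positive proposal probability, such that for these paths:

- $\alpha_1\cdots\alpha_{T-1}>0$;
- on $O$, $q_T(\cdot|x')$ is positive and continuous and $\alpha_T(x',\cdot)$ is $C^\infty$;
- the map $x\mapsto\alpha_T(x',x)(x-\mu)$ has a nonsingular derivative at $x_0$.

If $q_T$ and $\alpha_T$ are positive and smooth in $x_T$, then (S) holds with $x_0=\mu$. For example, (M$_\infty$) and (S) hold for the bootstrap filter when the initial state and the additive noises are nondegenerate Gaussian, the state maps have polynomial growth, and the last observation map is smooth. No mixing condition is needed.

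### B. Decomposition into Families

Let $I_k^i$ be the set of particles at time $k$ that descend from initial particle $i$. Put

$$Z_k^i=|I_k^i|,\qquad W_k^i=\sum_{j\in I_k^i}\alpha_k(\tilde x^j_{1:k}),\qquad X^i=\sum_{j\in I_T^i}\alpha_T(\tilde x^j_{1:T})\,\tilde x_T^j .$$

Write $Z^i=(Z_2^i,\dots,Z_T^i)$ and call $\xi^i=(Z^i,W_1^i,\dots,W_T^i,X^i)$ the *family vector*. A bar denotes an average over $i=1,\dots,m$. Thus $\hat x_T=\bar X/\bar W_T$. The families are dependent, since $\bar Z=\mathbf 1=(1,\dots,1)$.

### C. Limit Distribution

We describe the limits using a random tree with $T$ generations. Its root has law $q_1$. A vertex of generation $k<T$ with path $x_{1:k}$ bears children at the points of a Poisson process on $(0,\infty)$ of rate $\alpha_k(x_{1:k})/c_k$. Each child independently extends the path using $q_{k+1}$.

For $t\in(0,\infty)^{T-1}$, prune the tree by keeping, at each retained vertex of generation $k$, the children born by time $t_k$. Then forget the birth times and the order of siblings. The pruned tree grows with $t$ and has a family vector $\xi$, defined as above. We write $E_t$ for expectation under its law. We also use the coordinates

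$$\lambda_1=1,\qquad \lambda_k=t_1\cdots t_{k-1},\qquad \lambda=(\lambda_2,\dots,\lambda_T),$$

and then write $E_\lambda$. For functions of one tree, $E$ without a subscript means $t=\mathbf 1$.

Define

$$S=\frac{X-\mu W_T}{c_T},\qquad \Sigma=E[SS^\top],\qquad b=\frac{E[SW_T]}{c_T},$$

and

$$\eta_k(g)=E_q\Big[g\prod_{l<k}\frac{\alpha_l}{c_l}\Big],\quad f_k=E_q\Big[(x_T-\mu)\prod_{l\ge k}\frac{\alpha_l}{c_l}\,\Big|\,x_{1:k}\Big],\quad \Gamma_k=\eta_k(f_kf_k^\top).$$

Lemma 1 below gives $\Sigma=\sum_k\Gamma_k$, the usual limiting covariance of the PF. Differentiating (8) by means of (7) also gives

$$\sum_{l>k}\Gamma_l=2\Sigma-E\big[SS^\top(Z_{k+1}-W_k/c_k)\big],\qquad 1\le k<T. \tag{1}$$

So under (M$_3$), each $\Gamma_k$ is a function of the moments of $\xi$. Finally, put

$$\Delta=\sum_{k=2}^T\Gamma_k(Z_k-1),\qquad \Psi=SS^\top-\Sigma-bS^\top-Sb^\top-2\Sigma\Big(\frac{W_T}{c_T}-1\Big)+\Delta . \tag{2}$$

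## III. Estimator of $\Sigma$

### A. Computable Form and Main Results

The genealogical estimator is

$$\hat\Sigma=\frac1{m\bar W_T^2}\sum_{i=1}^m(X^i-\hat x_TW_T^i)(X^i-\hat x_TW_T^i)^\top. \tag{3}$$

The formulas in [1] are written for the uncentred function $x_T$. For the self-normalized estimate $\hat x_T$ they should be applied to $x_T-\mu$, as in [2, (3.33)], and they then lead to (3). The uncentred estimator is also covered at the end of the proof of Theorem 1.

**Theorem 1.** *Under (M$_4$), $\sqrt m\,(\hat x_T-\mu,\ \hat\Sigma-\Sigma)$ converges in distribution to the centred normal law with the covariance of $(S,\Psi)$. This covariance is estimated consistently by replacing the moments of $\xi$ with family averages.*

For the second theorem, let $Y$ be the vector of all monomials in $\xi$ of degrees $1,\dots,D$, where $D\ge2$, and let $y=EY$. The quantities $c_k=EW_k$, $\mu=EX/EW_T$ and $\Sigma$ are rational functions $c_k(y)$, $\mu(y)$, $\Sigma(y)$. Moreover $\hat x_T=\mu(\bar Y)$ and $\hat\Sigma=\Sigma(\bar Y)$.

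A *moment functional* is a $C^\infty$ function, for some $D$, on the open set

$$\{y':\ c_k(y')>0\text{ for all }k,\ \ \Sigma(y')\text{ positive definite}\},$$

whose form does not depend on the model. Its value at $\bar Y$ is computed from the $m$ family vectors alone. We enlarge $D$ whenever needed.

Fix a $d\times n$ matrix $H$ of rank $d$, so that $H\mu$ is the quantity of interest. Fix a level $\beta\in(0,1)$ and let $P(\chi^2_d\le\rho^2)=\beta$. Moment functionals may depend on $n,T,H,\beta$. Put

$$h=m^{-1/2},\qquad R=\sqrt m\,(H\hat\Sigma H^\top)^{-1/2}H(\hat x_T-\mu).$$

Let $\phi$ be the standard normal density on $\mathbb R^d$, and $\Phi$ the standard normal distribution function. When $d=1$, write $\sigma^2=H\Sigma H^\top$ and

$$\psi(x)=\frac\gamma6(2x^2+1)-\frac{Hb}{\sigma}x^2+\frac\delta2,\qquad \gamma=\frac{E(HS)^3}{\sigma^3},\quad\delta=\frac{E[HS\cdot H\Delta H^\top]}{\sigma^3}. \tag{4}$$

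**Theorem 2.** *Assume (M$_\infty$) and (S). Then $\Sigma$ is positive definite and the following hold.*

*(i) $P(|R|\le\rho)=\beta+O(1/m)$. If $d=1$, then $P(R\le x)=\Phi(x)+h\psi(x)\phi(x)+O(1/m)$ uniformly in $x$.*

*(ii) There are moment functionals $\kappa_2,\kappa_3,\dots$ with the following property. For any integers $J_m\to\infty$, put*

$$\hat\kappa=1+\sum_{j=2}^{J_m}h^j\kappa_j(\bar Y)\,\mathbf 1\{|\kappa_j(\bar Y)|\le\sqrt m\},\qquad \hat\Sigma_*=\hat\kappa^{-2}\hat\Sigma .$$

*Then $\hat\Sigma_*=\hat\Sigma+O_p(1/m)$, and for every $r$,*

$$P\Big(m\,(\hat x_T-\mu)^\top H^\top(H\hat\Sigma_*H^\top)^{-1}H(\hat x_T-\mu)\le\rho^2\Big)=\beta+O(m^{-r}). \tag{5}$$

*(iii) There are $\mathbb R^d$-valued polynomials $\Pi_j(x,y)$ in $x$, whose coefficients are moment functionals, such that for every integer $r\ge1$ the pivot $R_r=R+\sum_{j=1}^{r-1}h^j\Pi_j(R,\bar Y)$ satisfies*

$$\sup_{\mathcal B\text{ Borel}}\Big|P(R_r\in\mathcal B)-\int_{\mathcal B}\phi\Big|=O(m^{-r/2}). \tag{6}$$

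*When $d=1$ one may take $\Pi_1=\psi$.*

*(iv) If (S) is replaced by the assumption that $\Sigma$ is positive definite, then (6) holds with $R_r$ replaced by $(R_{r+d+1}+a_m\zeta)/\sqrt{1+a_m^2}$. Here $a_m=1/\log m$, and $\zeta\sim N(0,I_d)$ is independent of the run.*

The proof constructs each $\kappa_j$ and $\Pi_j$ by a finite recursion. For a fixed order, evaluating the correction takes time linear in $m$. Part (iv) covers discrete state spaces.

The order $1/m$ in (i) cannot be improved. Take $n=1$, constant weights, and independent $N(0,1)$ states. Then $\hat x_T$ is a Gaussian sample mean, independent of the residuals and of the genealogy, and hence of $\hat\Sigma$. Also

$$E\hat\Sigma=1-m^{-2}E\sum_i(Z_T^i)^2\le1-1/m.$$

By Jensen's inequality, the coverage $E[2\Phi(\rho\hat\Sigma^{1/2})-1]$ is at most $2\Phi(\rho\sqrt{1-1/m})-1\le\beta-c/m$ for some $c>0$.

### B. Proof

A quantity is *negligible* if it is $O(m^{-r})$ for every $r$. Constants $c,C$ do not depend on $m$, and $m$ is taken large. For a pruned tree, let $V$ be the sum of $1+\alpha_k$ over all vertices, with the terms of generation $T$ multiplied by $1+|x_T|$. Then $V$ increases with $t$, and $|\xi|\le CV$.

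**Lemma 1.** *Assume (M$_p$) for an integer $p\ge2$. Then $E_tV^p<\infty$ for all $t$. If $G$ is a function of the tree with $|G|\le CV^{p-1}$, then $E_tG$ is $C^1$ in $t$ and*

$$\partial_{t_k}E_tG=E_t\big[G\,(Z_{k+1}/t_k-W_k/c_k)\big]. \tag{7}$$

*Moreover,*

$$E_\lambda Z_k=\lambda_k,\quad E_\lambda W_k=c_k\lambda_k,\quad E_\lambda S=0,\quad E_\lambda[SS^\top]=\lambda_T^2\sum_{k=1}^T\frac{\Gamma_k}{\lambda_k}, \tag{8}$$

*and $E_\lambda[SZ_k]/(\lambda_k\lambda_T)$ depends only on the $\lambda_l$ with $l<k$.*

Take $m$ independent trees and let $\mathbf F(t)$ be the forest pruned at $t$. Successively for $k=1,\dots,T-1$, let $\tau_k$ be the time of the $m$-th birth to the generation-$k$ vertices retained under $\tau_1,\dots,\tau_{k-1}$. Set $\tau_k=\infty$ if there is no such birth.

**Lemma 2.** *(a) The forest $\mathbf F(\tau)$ has the law of the PF genealogy, where an infinite $\tau_k$ corresponds to vanishing weights. For measurable $G\ge0$,*

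$$E\big[G(\tau,\mathbf F(\tau));\ \tau\text{ finite}\big]=\int E\big[G(t,\mathbf F(t))\,\mathbf 1\{\bar Z(t)=\mathbf 1\}\big]\prod_{k<T}\frac{m\,dt_k}{t_k}. \tag{9}$$

*(b) Under (M$_p$) with $p\ge2$, $P(\max_k|\log\tau_k|>2^Ta)\le C(a\sqrt m)^{-p}$ for $0<a\le1$.*

*(c) Under (M$_\infty$), the vector $U=\sqrt m(\bar Y-y)$ computed from the PF has negligible probability of exceeding $m^\varepsilon$ in norm, for every $\varepsilon>0$.*

**Proof of Theorem 1.** Take $D=2$ and realize the filter as $\mathbf F(\tau)$. Split each coordinate of $X$ according to the positive and negative parts of the states. Each entry of $Y$ is then a linear combination of nonnegative variables $G(t)\le CV(t)^2$ that increase with $t$.

For fixed $s$, the mean of $\sqrt m\,[\bar G(\mathbf 1+hs)-\bar G(\mathbf 1)]$ tends to $s\cdot\nabla_tE_tG|_{t=\mathbf 1}$, by Lemma 1. Its variance is at most $E[G(\mathbf 1+hs)-G(\mathbf 1)]^2$, which tends to zero by dominated convergence. The process is monotone in each coordinate of $s$ and its limit is continuous. Comparison on a finite grid therefore makes the convergence in probability uniform on compact sets.

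By Lemma 2(b), $\sqrt m(\tau-\mathbf 1)$ is tight. Writing $B=\partial_\lambda E_\lambda Y|_{\lambda=\mathbf 1}$, we obtain

$$\bar Y(\tau)=\bar Y(\mathbf 1)+B(\lambda(\tau)-\mathbf 1)+o_p(h).$$

The $Z$ coordinates of this relation read $\mathbf 1=\bar Z(\mathbf 1)+\lambda(\tau)-\mathbf 1+o_p(h)$. Hence

$$\bar Y(\tau)-y=\frac1m\sum_{i=1}^m\big\{Y^i(\mathbf 1)-y-B(Z^i(\mathbf 1)-\mathbf 1)\big\}+o_p(h). \tag{10}$$

The summands are independent, identically distributed, centred and square integrable. By (8), the summands corresponding to $S$, $W_T/c_T$ and $SS^\top$ are, respectively,

$$S,\qquad W_T/c_T-Z_T,\qquad SS^\top-\Sigma-2\Sigma(Z_T-1)+\Delta. \tag{11}$$

Now $\hat x_T-\mu=c_T\bar S/\bar W_T$, and expansion of (3) gives

$$\hat\Sigma=\overline{SS^\top}-b\bar S^\top-\bar Sb^\top-2\Sigma(\bar W_T/c_T-1)+O_p(h^2).$$

Substituting (11) produces the summands $(S,\Psi)$, and the central limit theorem applies.

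By (1) and (2), the covariance of $(S,\Psi)$ is a continuous function of the moments of $\xi$ up to degree four. Each such monomial is a combination of increasing integrable variables $G(t)$. With probability tending to one, $\bar G(\tau)$ lies between $\bar G((1-a)\mathbf 1)$ and $\bar G((1+a)\mathbf 1)$. The law of large numbers, followed by $a\downarrow0$, proves consistency. ∎

The uncentred computable estimator of [1] is the average of $M^iM^{i\top}$, where

$$M^i=X^i/\bar W_T-\hat x_T\Big\{1+\sum_{k<T}\big(Z^i_{k+1}-W_k^i/\bar W_k\big)\Big\}.$$

It is a smooth function of $\bar Y$ with $D=2$. By (10), it too is $\sqrt m$-asymptotically normal about its limit under (M$_4$).

For Theorem 2, call a statistic *admissible* if it is a finite sum

$$R_\Pi=R+\sum_{j\ge1}h^j\Pi_j(R,\bar Y),$$

where the $\Pi_j$ are polynomials in their first argument with moment functionals as coefficients. Fourier transforms are taken with the kernel $e^{i\theta\cdot x}$.

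**Proposition.** *Assume (M$_\infty$) and that $\Sigma$ is positive definite. For each admissible statistic there are polynomials $\pi_0=1,\pi_1,\pi_2,\dots$ on $\mathbb R^d$, whose coefficients are moment functionals evaluated at $y$, with the following properties. Write $\phi_r=\phi\sum_{j<r}h^j\pi_j$.*

*(a) For each $r$ there is $L$ such that $|Ee^{i\theta\cdot R_\Pi}-\hat\phi_r(\theta)|\le Ch^r(1+|\theta|)^L$ for all $\theta$. Also, $P(|R_\Pi|>m^{1/4})$ is negligible.*

*(b) Adding a term $h^j\Pi'(R,\bar Y)$ to the statistic leaves $\pi_0,\dots,\pi_{j-1}$ unchanged and replaces $\pi_j\phi$ by $\pi_j\phi-\operatorname{div}(\Pi'(\cdot,y)\phi)$.*

*(c) For $R$ itself, $\pi_1$ is odd. If $d=1$, then $\pi_1\phi=(\psi\phi)'$.*

*(d) If (S) holds, then $\sup_{\mathcal B}|P(R_\Pi\in\mathcal B)-\int_{\mathcal B}\phi_r|=O(h^r)$ for each $r$.*

Inserting an estimated coefficient into an admissible statistic gives another admissible statistic. This allows the error made in estimating one correction to be removed by the later ones.

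**Proof of Theorem 2.** Appendix E shows that (S) makes $\Sigma$ positive definite. Part (i) then follows from (c) and (d), since an odd function integrates to zero over a centred ball.

For (iii), suppose that $R_j$ has been constructed with $\pi_1=\dots=\pi_{j-1}=0$. Taking $\theta=0$ in (a) shows that $\int\pi_j\phi=0$. The Hermite expansion of $\pi_j$ is therefore a finite sum

$$\pi_j\phi=\sum_{|\mathbf a|\ge1}\beta_{\mathbf a}(y)\,\partial^{\mathbf a}\phi,$$

with moment functionals $\beta_{\mathbf a}$. For each multi-index $\mathbf a$, let $\mathbf e(\mathbf a)$ be the unit vector of its first nonzero coordinate. Define

$$\Pi_j=\phi^{-1}\sum_{|\mathbf a|\ge1}\beta_{\mathbf a}\,\mathbf e(\mathbf a)\,\partial^{\mathbf a-\mathbf e(\mathbf a)}\phi .$$

This is a polynomial with $\operatorname{div}(\Pi_j\phi)=\pi_j\phi$. By (b), $R_{j+1}$ has $\pi_1=\dots=\pi_j=0$. Induction and (d) prove (6). By (c), $\Pi_1=\psi$ is a valid choice when $d=1$.

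This construction does not use (S). For (iv), compare $R_{r+d+1}+a_m\zeta$ with $N(0,(1+a_m^2)I_d)$. By (a) and Fourier inversion, their densities differ everywhere by at most

$$Ch^{r+d+1}\int(1+|\theta|)^Le^{-a_m^2|\theta|^2/2}\,d\theta=O(h^{r+d}).$$

Both laws have negligible mass outside the ball of radius $\sqrt m$, whose volume is $Ch^{-d}$. Integration and rescaling give (iv).

For (ii), put $R^{(j)}=\big(1+\sum_{l=2}^jh^l\kappa_l(\bar Y)\big)R$, with $R^{(1)}=R$. Define recursively

$$\kappa_j=\frac{\int_{|x|\le\rho}\pi_j\phi}{\int_{|x|\le\rho}\operatorname{div}(x\phi)},$$

where $\pi_j$ belongs to $R^{(j-1)}$. The denominator is a positive constant, by the divergence theorem. By (b), (c) and induction, the terms of orders $1,\dots,j$ in the expansion for $R^{(j)}$ integrate to zero over the ball. Thus (d) gives

$$P(|R^{(j)}|\le\rho)=\beta+O(h^{j+1}).$$

Fix $j\ge2$. By Lemma 2(c), outside a negligible event the values $\kappa_2(\bar Y),\dots,\kappa_j(\bar Y)$ are bounded by a constant, so they are not truncated. The remaining terms of $\hat\kappa$ total at most $\sum_{l>j}h^{l-1}\le2h^j$ in absolute value. Taking $j=2$ gives $\hat\kappa=1+O_p(1/m)$.

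For general $j$, outside the same negligible event, $\{|\hat\kappa R|\le\rho\}$ and $\{|R^{(j)}|\le\rho\}$ can differ only when $\big||R^{(j)}|-\rho\big|\le Ch^j$. By (d), this shell has probability $O(h^j)$. Since $j$ is arbitrary, (5) follows. ∎

The constants in these results depend on the model, on $T$ and $n$, and on the order. We claim no uniformity in time. The moment conditions are stronger than those needed for consistency alone, and the number of terms in the corrections grows quickly with the order.

## IV. Appendix

### A. Proof of Lemma 1

If $N$ is Poisson with mean $a$, and $V_1,V_2,\dots\ge0$ are i.i.d. and independent of $N$, then

$$E\Big(\sum_{j\le N}V_j\Big)^p\le EN^p\,EV_1^p\le C(1+a)^pEV_1^p.$$

Apply this backwards from generation $T$. The contribution to $V$ of the subtree at a vertex with path $x_{1:k}$ has conditional $p$-th moment at most

$$C\,E_q\Big[(1+|x_T|)^p\prod_{l\ge k}(1+\alpha_l)^p\,\Big|\,x_{1:k}\Big].$$

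Hence $E_tV^p<\infty$.

Multiplying ratios of Poisson probabilities shows that the law at $t$ has density

$$\prod_{k<T}t_k^{Z_{k+1}}e^{-(t_k-1)W_k/c_k}$$

with respect to the law at $\mathbf 1$. Its logarithmic derivative is the factor in (7). The integrand on the right of (7) is dominated, locally in $t$, by $CV(t')^p$ for a fixed larger $t'$. At each fixed $t$ the pruned tree is almost surely locally constant, so the right side of (7) is continuous. Integrating in $t_k$ and using Fubini's theorem proves (7).

The expected sum of a path function $g$ over generation $k$ is $\lambda_k\eta_k(g)$. This gives the three means in (8).

For second moments, let $g$ be a function on generation $k$ and $g'$ a function on generation $T$. Put $g_l=E_q[g\prod_{j=l}^{k-1}\alpha_j/c_j\,|\,x_{1:l}]$, and define $g'_l$ likewise with $T$ in place of $k$. Given a vertex of generation $l\le k$, the sums of $g$ and $g'$ over its descendants have means $(\lambda_k/\lambda_l)g_l$ and $(\lambda_T/\lambda_l)g'_l$.

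The pairs whose last common ancestor is this vertex contribute the product of these two means. For $l=k$ this is immediate, and for $l<k$ it follows from $E[N(N-1)]=(EN)^2$. Therefore

$$E_\lambda\Big[\sum g\sum g'\Big]=\lambda_k\lambda_T\sum_{l\le k}\lambda_l^{-1}\eta_l(g_lg'_l).$$

Take $g'=\alpha_T(x_T-\mu)/c_T$, so that $g'_l=f_l$. The choice $g=g'$, coordinate by coordinate, gives the last formula in (8). For $g=1$ the term $l=k$ vanishes because $\eta_k(f_k)=0$. This proves the final assertion. ∎

### B. Proof of Lemma 2

(a) Condition on the retained generations up to $k$ and on $\tau_1,\dots,\tau_{k-1}$. Suppose the total birth rate of generation $k$ is $a>0$. The births form a Poisson process of rate $a$ with i.i.d. marks that are independent of the times. A mark consists of a parent, chosen in proportion to its weight, and a state drawn from $q_{k+1}$. The first $m$ marks are thus one step of the PF.

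The $m$-th birth time has density

$$\frac{a(at_k)^{m-1}e^{-at_k}}{(m-1)!}=\frac m{t_k}\,P(\mathrm{Poisson}(at_k)=m).$$

In the forest pruned at the fixed time $t_k$, given exactly $m$ births, the marks have the same i.i.d. law. Hence the one-step kernels on the two sides of (9) agree. Both vanish if $a=0$. Composing them over $k$ proves (9).

(b) Let $k$ be the first index with $|\log\tau_k|>2^{k-1}a$. Suppose that $\log\tau_k>2^{k-1}a$. Choose $\log t_l=-2^{l-1}a$ for $l<k$, and $\log t_k=2^{k-1}a$. By monotonicity $\bar Z_{k+1}(t)<1$, whereas its mean is $e^a$.

If instead $\log\tau_k<-2^{k-1}a$, reverse all the signs. Then $\bar Z_{k+1}(t)\ge1$, whereas its mean is $e^{-a}$. In either case an i.i.d. average deviates from its mean by at least $a/2$. The Marcinkiewicz–Zygmund and Markov inequalities give the bound.

(c) We may assume $\varepsilon<1/2$. By (a) and (b), every set $\mathcal E$ of forests satisfies

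$$P(\mathbf F(\tau)\in\mathcal E)\le Cm^{T-1}\sup_{|t-\mathbf 1|\le hm^{\varepsilon/2}}P(\mathbf F(t)\in\mathcal E)+\text{a negligible term}. \tag{12}$$

For these $t$, Lemma 1 gives $\sqrt m\,|E_tY-y|\le Cm^{\varepsilon/2}$. All moments of $\sqrt m(\bar Y(t)-E_tY)$ are bounded, uniformly in $m$ and in these $t$. Markov's inequality finishes the proof. ∎

### C. Expansion for Family Averages

Let $B=\partial_\lambda E_\lambda Y|_{\lambda=\mathbf 1}$ and $\Omega=\operatorname{Cov}(Y-BZ)$, now for an arbitrary $D$.

**Lemma 3.** *Assume (M$_\infty$). There are real polynomials $P_0=1,P_1,\dots$, with $P_1$ odd, such that for each $r$, some $L$, and all $u$,*

$$\Big|Ee^{iu\cdot U}-e^{-u^\top\Omega u/2}\sum_{j<r}h^jP_j(iu)\Big|\le Ch^r(1+|u|)^L. \tag{13}$$

*The entries of $\Omega$ and the coefficients of $P_j$ are model-independent polynomials in the $1/c_k$ and finitely many moments of $\xi$.*

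*Proof.* Put $\varepsilon=1/(12r+12+8T)$. For $|u|>m^\varepsilon$, (13) holds trivially once $L$ is large enough. Assume therefore that $|u|\le m^\varepsilon$. For $s,\omega\in\mathbb R^{T-1}$, indexed like $Z$, define

$$K(s,u,\omega)=E_{\lambda=\mathbf 1+s}\exp\{iu\cdot(Y-y)+i\omega\cdot(Z-\mathbf 1)\}.$$

By repeated use of (7), $K$ is smooth. Its Taylor coefficients at zero, in the variables $(s,iu,i\omega)$, are real polynomials of the kind stated in the lemma.

In (9), use $\prod dt_k/t_k=\prod d\lambda_k/\lambda_k$, substitute $\lambda=\mathbf 1+hs$, and write the indicator as a Fourier integral. The powers of $m$ cancel. By Lemma 2(b), up to a negligible error,

$$Ee^{iu\cdot U}=\frac1{(2\pi)^{T-1}}\int_{|s|\le m^{2\varepsilon}}\int_{[-\pi/h,\pi/h]^{T-1}}\frac{K(hs,hu,h\omega)^m}{\prod_k(1+hs_k)}\,d\omega\,ds. \tag{14}$$

*Large $\omega$.* Let $(Y',Z')$ be the difference of two independent copies of $(Y,Z)$. For $\lambda$ near $\mathbf 1$, the vector $Z$ takes each value $(1,\dots,1,0,\dots,0)$, including $0$ and $\mathbf 1$, with probability bounded below. So $Z'$ equals each coordinate unit vector with probability bounded below. In particular, $\operatorname{Cov}Z$ is nonsingular.

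Using $1-\cos(a+a')\ge\frac12(1-\cos a)-(1-\cos a')$, we get, for small $s$ and $\omega\in[-\pi,\pi]^{T-1}$,

$$1-|K(s,u,\omega)|^2=E_\lambda[1-\cos(\omega\cdot Z'+u\cdot Y')]\ge c|\omega|^2-C|u|^2 .$$

Thus $|K(hs,hu,h\omega)|^m\le\exp\{(C|u|^2-c|\omega|^2)/2\}$ in (14), and the part $|\omega|>m^{2\varepsilon}$ is negligible.

*The central region.* Since $K(s,0,0)=1$, and $Y-y$ and $Z-\mathbf 1$ are centred at $s=0$, the Taylor series of $\log K$ has no constant or linear term. Its quadratic part is

$$\mathcal Q=is\cdot(\omega+B^\top u)-\tfrac12\operatorname{Var}(u\cdot Y+\omega\cdot Z),$$

which has nonpositive real part. Write $z=(s,u,\omega)$. On the remaining region $h|z|^3\to0$, so Taylor's theorem expresses the integrand of (14) as

$$e^{\mathcal Q}\sum_{j\le r}h^jQ_j(s,iu,i\omega)+O\big(h^{r+1}(1+|z|)^{3r+3}\big).$$

Here the $Q_j$ are real polynomials, $Q_0=1$, and $Q_1$ is the cubic part of $\log K$ minus $\sum_ks_k$. By the choice of $\varepsilon$, the remainder integrates to $O(h^r)$.

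In each main term, first extend the $\omega$ integral to $\mathbb R^{T-1}$. The error is negligible because $|e^{\mathcal Q}|\le e^{C|u|^2-c|\omega|^2}$. Completing the square shows that the resulting integral is the Fourier transform of a shifted nondegenerate Gaussian times a polynomial. Its modulus is at most $C(1+|s|+|u|)^Ce^{-c|s|^2}$. We may therefore extend the $s$ integral to $\mathbb R^{T-1}$ as well, with negligible error.

For a Schwartz function $g$, Fourier inversion gives

$$\frac1{(2\pi)^{T-1}}\int\!\!\int s^{\mathbf a}e^{is\cdot(\omega+B^\top u)}g(\omega)\,d\omega\,ds=\big((i\partial_\omega)^{\mathbf a}g\big)(-B^\top u). \tag{15}$$

Apply this to each monomial in $s$ of $Q_j$. At $\omega=-B^\top u$, the variance in $\mathcal Q$ equals $u^\top\Omega u$. So the $j$-th term has the form $P_j(iu)e^{-u^\top\Omega u/2}$, with coefficients as claimed. The term $j=r$ is absorbed in the error. Finally, $\mathcal Q$ is even and $Q_1$ is odd in $z$, so $P_1$ is odd. ∎

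### D. Parts (a)–(c) of the Proposition

Put $g_0(y')=(H\Sigma(y')H^\top)^{-1/2}H(\mu(y')-\mu)$, so that $g_0(y)=0$. When $\bar Y$ is near $y$ we have $R_\Pi=F(U,h)$, where

$$F^0(v,h)=\int_0^1g_0'(y+shv)\,v\,ds,\qquad F(v,h)=F^0(v,h)+\sum_jh^j\Pi_j\big(F^0(v,h),\,y+hv\big).$$

Then $F(v,0)=Av$ with $A=g_0'(y)$, and

$$A(Y-y)=(H\Sigma H^\top)^{-1/2}HS. \tag{16}$$

Since $E_\lambda S=0$, we have $AB=0$ and $A\Omega A^\top=I_d$.

Let $L_0\ge1$ bound the degrees of the $\Pi_j$. For $|hv|$ small and $0\le h\le1$, the product rule gives

$$|\partial_v^{\mathbf a}\partial_h^jF(v,h)|\le C_{\mathbf a,j}(1+|v|)^{L_0+j}. \tag{17}$$

Set $\varepsilon=1/(4L_0+4)$. Choose a smooth function $0\le\chi\le1$ that equals 1 on the unit ball and vanishes outside the ball of radius 2, and put $\chi_m(v)=\chi(m^{-\varepsilon}v)$. On the support of $\chi_m$, (17) yields

$$|\partial_v^{\mathbf a}(F(v,h)-Av)|\le C_{\mathbf a}m^{-1/4}\quad\text{for every }\mathbf a. \tag{18}$$

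By Lemma 2(c), $P(\chi_m(U)\ne1)$ is negligible. Together with (18), this proves the tail statement in (a).

Let $\nu$ be the dimension of $Y$, and let $U_\infty\sim N(0,\Omega)$. Integrate (13), at order $r+\nu$, against the inverse Fourier transform of a function $g\in C_c^\infty$. For some $L'$ this gives

$$\Big|Eg(U)-\sum_{j<r+\nu}h^jE[P_j(\partial)g(U_\infty)]\Big|\le Ch^{r+\nu}\sum_{|\mathbf a|\le L'}\|\partial^{\mathbf a}g\|_{L^1}.$$

Take $g=\chi_me^{i\theta\cdot F(\cdot,h)}$. Its support has volume at most $Ch^{-\nu}$, and by (18) its derivatives are bounded by $C(1+|\theta|)^{|\mathbf a|}$. The right side, and each term with $j\ge r$, is therefore at most $Ch^r(1+|\theta|)^L$ for some $L$.

Now expand in $h$, keeping $\chi_m$ fixed:

$$e^{i\theta\cdot F(v,h)}=e^{i\theta\cdot Av}\sum_{l<r}h^lG_l(v,i\theta)+\text{remainder}.$$

The $G_l$ are real polynomials whose coefficients are moment functionals. By (17), on the support of $\chi_m$, each $v$-derivative of the remainder is at most $Ch^r(1+|v|+|\theta|)^C$. Gaussian tails allow us to remove $\chi_m$ from the main terms. This proves (a), with $\pi_k$ defined by

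$$\widehat{\pi_k\phi}(\theta)=\sum_{j+l=k}E\Big[P_j(\partial_v)\big\{G_l(v,i\theta)e^{i\theta\cdot Av}\big\}\Big|_{v=U_\infty}\Big]. \tag{19}$$

Indeed, for any polynomial $P$,

$$E[P(U_\infty)e^{i\theta\cdot AU_\infty}]=e^{-|\theta|^2/2}\,E\,P(U_\infty+i\Omega A^\top\theta).$$

So the right side of (19) is $e^{-|\theta|^2/2}$ times a real polynomial in $i\theta$ whose coefficients are moment functionals.

For (b), the added term leaves $G_l$ unchanged for $l<j$ and increases $G_j$ by $i\theta\cdot\Pi'(Av,y)$. Since $AU_\infty\sim N(0,I_d)$, the change in (19) at $k=j$ is

$$\int i\theta\cdot\Pi'(x,y)\,\phi(x)e^{i\theta\cdot x}\,dx,$$

which is the transform of $-\operatorname{div}(\Pi'\phi)$.

For (c), the statistic $R$ has $G_1=i\theta\cdot F_1(v)$, where $F_1(v)=\frac12g_0''(y)[v,v]$ is even. As $P_1$ is odd, (19) with $k=1$ is odd in $\theta$, and so $\pi_1$ is odd.

It remains to compute $\pi_1$ when $d=1$. For this calculation, write $S,b,\Gamma_k$ for the scalars $HS/\sigma$, $Hb/\sigma$, $H\Gamma_kH^\top/\sigma^2$. Put $e_k(\lambda)=E_\lambda[SZ_k]$ and $v(\lambda)=E_\lambda S^2$, and let $\partial_k=\partial/\partial\lambda_k$. At $\lambda=\mathbf 1$, Lemma 1 and (4) give

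$$\partial_ke_k=(1+\mathbf 1\{k=T\})e_k,\qquad \partial_kv=2\cdot\mathbf 1\{k=T\}-\Gamma_k,\qquad\delta=\sum_k\Gamma_ke_k .$$

For $u=A^\top\theta$ we have $B^\top u=0$. Also $E_\lambda(\theta S+\omega\cdot Z)$ is linear in $\lambda$, so

$$Q_1=\frac{i^3}6E\big(\theta S+\omega\cdot(Z-\mathbf 1)\big)^3-\sum_ks_k\Big\{1+\tfrac12\partial_k\operatorname{Var}_\lambda(\theta S+\omega\cdot Z)\Big\}.$$

Formula (15) now yields

$$P_1(iA^\top\theta)=i\theta\sum_k(e_k-\partial_ke_k)+(i\theta)^3\Big(\frac\gamma6-\frac12\sum_ke_k\partial_kv\Big)=-e_T\,i\theta+\Big(\frac\gamma6+\frac\delta2-e_T\Big)(i\theta)^3 .$$

Next,

$$R=\sqrt m\,\bar S\Big/\Big\{\overline{(S-\bar SW_T/\bar W_T)^2}\Big\}^{1/2}.$$

Hence $F_1(U_\infty)=-\frac12N_1(N_2-2bN_1)$, where $N_1$ and $N_2$ are the linear functions of $U_\infty$ corresponding to $S$ and $S^2$. By (11), $\operatorname{Cov}(N_1,N_2)=\gamma-2e_T+\delta$. Conditioning on $N_1$ gives

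$$E[i\theta F_1(U_\infty)e^{i\theta N_1}]=-\tfrac12(\gamma-2e_T+\delta-2b)\{i\theta+(i\theta)^3\}e^{-\theta^2/2}.$$

When the two contributions to (19) are added, $e_T$ cancels:

$$\widehat{\pi_1\phi}(\theta)=\Big\{\Big(b-\frac\gamma2-\frac\delta2\Big)i\theta+\Big(b-\frac\gamma3\Big)(i\theta)^3\Big\}e^{-\theta^2/2}.$$

This is the transform of $(\psi\phi)'$. ∎

### E. Part (d) of the Proposition

*Step 1: a smooth component in the last draw.* Write $s_{x'}(x)=\alpha_T(x',x)(x-\mu)/c_T$, and fix a closed ball $O'\subset O$ centred at $x_0$. On the set of paths in (S), the following countably many functions of $x'$ are finite:

- the weights $\alpha_1,\dots,\alpha_{T-1}$;
- the suprema over $O'$ of $1/q_T$, of $\alpha_T$, and of the absolute value of each derivative of $\alpha_T$;
- the norm of the inverse derivative of $s_{x'}$ at $x_0$.

By discarding sets with small summable probabilities, we obtain a set $\mathcal A$ of positive probability on which each of them is bounded.

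By the inverse function theorem, there is $\rho_0>0$ with the following property. For every $x'\in\mathcal A$, the map $s_{x'}$ has a smooth local inverse from the ball of radius $\rho_0$ about $s_{x'}(x_0)$ into $O'$, and each derivative of this inverse is bounded uniformly in $x'$. On that ball, the conditional law of $s_{x'}(x_T)$ dominates a fixed positive multiple of Lebesgue measure.

Choose a real function $g\in C_c^\infty(\{|\zeta|<\rho_0\})$ with $\int g^2=1$. For $x'\in\mathcal A$, we can then draw $x_T$ by first tossing a coin with a fixed positive success probability. On success, set

$$x_T=s_{x'}^{-1}(s_{x'}(x_0)+\zeta),$$

where $\zeta$ has density $g^2$. Otherwise, draw from the residual law.

Call a family *eligible* if $Z=\mathbf 1$ and its path up to time $T-1$ lies in $\mathcal A$. This is decided before the last states are drawn. Call it *active* if its coin also succeeds. A tree pruned at $t$ is eligible with probability

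$$E_q\Big[\mathbf 1_{\mathcal A}\prod_{k<T}(t_k\alpha_k/c_k)e^{-t_k\alpha_k/c_k}\Big],$$

which is bounded below for $t$ near $\mathbf 1$. For an active family, $S=s_{x'}(x_0)+\zeta$. Thus the law of $S$ has an absolutely continuous component, which shows that (S) makes $\Sigma$ positive definite.

Apply (12) and Hoeffding's inequality to the number of eligible families, and then Hoeffding's inequality to their coins. It follows that the number $N$ of active families in the PF satisfies $N\ge cm$ outside a negligible event.

*Step 2: integration by parts.* Condition on everything except the variables $\zeta_1,\dots,\zeta_N$ of the active families, and suppose $N\ge cm$. Their joint density is $f=\prod_ig(\zeta_i)^2$. Use the orthogonal coordinates

$$\zeta_i=\zeta'_i+w/\sqrt N,\qquad\sum_i\zeta_i'=0,\qquad w\in\mathbb R^n .$$

We claim that

$$\|\partial_w^{\mathbf a}f\|_{L^1(\mathbb R^{nN})}\le C_{\mathbf a}\quad\text{uniformly in }N. \tag{20}$$

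By Plancherel's theorem, $\|\partial_w^{\mathbf a}\prod_ig(\zeta_i)\|_{L^2}^2$ is the moment of multi-order $2\mathbf a$ of $N^{-1/2}$ times a sum of $N$ i.i.d. vectors with density proportional to $|\hat g|^2$. This density is symmetric and has all moments, so the moment is bounded in $N$. Leibniz's rule and the Cauchy–Schwarz inequality give (20).

For an active family, $Y^i$ is a smooth function of $\zeta_i$ with bounded derivatives. Therefore

$$|\partial_w^{\mathbf a}U|\le C_{\mathbf a}\,m^{-1/2}N^{1-|\mathbf a|/2}\le C_{\mathbf a},\qquad|\mathbf a|\ge1 .$$

By (16), $AU$ equals $\sqrt{N/m}\,(H\Sigma H^\top)^{-1/2}Hw$ plus a term that does not depend on $w$.

For $\theta\ne0$, consider the phase $\varphi(w)=\theta\cdot F(U,h)/|\theta|$. By (18) and the full rank of $H$, on the support of $\chi_m(U)f$ its gradient is bounded away from zero, and each of its derivatives of positive order is bounded. These bounds are uniform in $\theta$, $m$, $\zeta'$ and the conditioning variables.

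The operator $(i|\theta|)^{-1}|\nabla\varphi|^{-2}\nabla\varphi\cdot\nabla_w$ leaves $e^{i|\theta|\varphi}$ unchanged. Integrate by parts with it $p$ times against the smooth, compactly supported amplitude $\chi_m(U)f$, and then integrate over $\zeta'$. By (20), the measure

$$\Lambda_m(\mathcal B)=E\big[\chi_m(U)\,\mathbf 1\{N\ge cm,\ R_\Pi\in\mathcal B\}\big]$$

satisfies

$$|\hat\Lambda_m(\theta)|\le C_p|\theta|^{-p}\quad\text{for every }p. \tag{21}$$

*Step 3: inversion.* The measure $\Lambda_m$ differs negligibly from the law of $R_\Pi$ in total variation, and it is supported in $\{|x|\le\sqrt m\}$. Apply (a) at order $r'=r+d+1$, with its exponent $L$, and put $\varepsilon'=1/(2L+2d)$. Then

$$\int_{|\theta|\le m^{\varepsilon'}}|\hat\Lambda_m-\hat\phi_{r'}|\,d\theta\le Ch^{r'}m^{1/2}=Ch^{r+d}.$$

The integral over $|\theta|>m^{\varepsilon'}$ is negligible, by (21) and Gaussian decay. So $\Lambda_m$ has a density that is everywhere within $Ch^{r+d}$ of $\phi_{r'}$.

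Integrating over $\{|x|\le\sqrt m\}$ gives an error $O(h^r)$, and the integral of $|\phi_{r'}|$ outside this ball is negligible. Since $\|\phi_{r'}-\phi_r\|_{L^1}=O(h^r)$, part (d) follows. ∎
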